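# The Price of Frugal Updates: Lower Bounds and Private Algorithms for Sparse and Compressed Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as DP-MicroAdam keep a dense error buffer and pass only $k$ of the $d$ coordinates to the model at each step. We ask whether well-chosen coordinates can do the work of a dense update. We prove lower bounds for optimizers with sparse, low-rank or $k$-bit updates, allowing any selection rule, exact gradients and unlimited memory. In high dimension, they are $\Omega(d/k)$ times slower than gradient descent on worst-case smooth non-convex losses. For up to $d/4$ steps, they are $\Omega(d/k)$ times slower than Nesterov's method on Gaussian least squares.

Non-smooth convex losses behave differently. With $k$-bit updates and in high dimension, relative accuracy $\alpha$ takes $\tilde\Theta(\alpha^{-2}+(d/k)\alpha^{-1})$ steps. For convex losses on a cube with bounded partial derivatives, we also give a private algorithm that changes one coordinate at a time. It attains the rate of DP-SGD up to a logarithmic factor, using $\tilde O(d/\alpha)$ coordinate writes instead of $d/\alpha^2$.

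## 1 Introduction

A step of DP-SGD (Abadi et al., 2016) rewrites every parameter of the model. DP-MicroAdam (Hudișteanu, Kalinin and Cyffers, 2025), which builds on MicroAdam (Modoranu et al., 2024), accumulates privatized gradients in a buffer and releases only its largest entries, about 1% per step. The motivation is that these entries carry most of the useful signal.

The available theory does not confirm such a gain. The convergence bound of DP-MicroAdam grows with $d/k$, and its authors attribute its weaker results in short runs to sparse updates. Analyses of this kind only use a contraction property that random selection also has. They therefore leave open whether greedy selection, or some better rule, can reduce the total number of coordinates that must be written.

We show that the answer depends on smoothness.

(i) For smooth non-convex losses in high dimension, every frugal optimizer loses a factor of order $d/k$ against gradient descent (Theorem 1).

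(ii) For up to $d/4$ steps, every frugal optimizer loses the same factor against Nesterov's method on random least squares (Theorem 2). In both settings, computing a dense update and writing it in installments is optimal.

(iii) For Lipschitz convex losses, $T$ steps at the optimal $1/\sqrt T$ rate can be described with $\tilde O(d\sqrt T+T)$ bits in total, also when gradients are privatized (Theorem 3). The resulting step complexity is optimal up to logarithms in high dimension.

(iv) For convex losses on a cube with bounded partial derivatives, the same saving holds for actual coordinate writes, under differential privacy (Theorem 4).

## 2 Background

### 2.1 Error Feedback

Given a buffer $e_t$ and a gradient $g_t$, error feedback releases $s_t=\mathrm{Top}_k(e_t+g_t)$ and keeps $e_{t+1}=e_t+g_t-s_t$ (Stich et al., 2018). On Lipschitz convex losses it reaches relative accuracy $\alpha$ in $O((d/k)\alpha^{-2})$ steps (Karimireddy et al., 2019). The total of $O(d/\alpha^2)$ writes is the same as for the dense subgradient method.

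### 2.2 Lower Bounds for Compressed Optimization

Huang et al. (2022) and Islamov et al. (2025) prove lower bounds for the worst compressor in a class, and Tyurin (2026) does so for random sparsification. Their arguments rely on a compressor that usually misses the useful coordinate, so they do not cover an optimizer that chooses its coordinates. Berg Thomsen et al. (2026) give tight analyses of particular error-feedback methods. Menart and Nikolov (2025) limit the information in each oracle response. We give the optimizer the entire gradient and limit only how the model changes.

### 2.3 Privacy

An algorithm is $\rho$-zCDP if replacing one of the $n$ examples changes its output law by at most $\lambda\rho$ in Rényi divergence of every order $\lambda>1$. We use the following facts from Bun and Steinke (2016).

- The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
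- An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.

For convex $G$-Lipschitz losses on a ball of radius $D$, DP-SGD has excess empirical risk $O(\alpha GD)$ with $\alpha=\sqrt d/(n\sqrt\rho)$ (Bassily et al., 2014). With full batches this takes about $\alpha^{-2}$ dense steps.

## 3 Frugal Optimizers

### 3.1 The Model

An optimizer has a random seed, which determines $\theta_1\in\mathbb R^d$. At step $t$ it receives $f(\theta_t)$ and a subgradient at $\theta_t$. It then computes a message $s_t$ by any rule from everything it has seen. For $1\le k\le d$, we call it **$k$-frugal** if it belongs to one of three families.

- **Sparse:** $s_t\in\mathbb R^d$ has at most $k$ nonzero entries. Each coordinate of $\theta_{t+1}$ is a fixed function of the seed and of the same coordinate of $s_1,\dots,s_t$.
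- **Low-rank:** parameters are $d_1\times d_2$ matrices, $s_t$ has rank at most $r$, and $k=r(d_1+d_2)$. The iterate $\theta_{t+1}$ is a fixed linear combination of $\theta_1,s_1,\dots,s_t$.
- **Bit-limited:** $s_t\in\{0,1\}^k$, and $\theta_{t+1}$ is a fixed function of the seed and $s_1,\dots,s_t$.

After $T$ steps the optimizer outputs a point $\hat\theta$, on which there is no restriction.

The sparse family contains DP-MicroAdam, since its window and its normalization act coordinatewise on the top-$k$ messages. It also contains greedy coordinate descent, and error feedback followed by momentum, weight decay or Adam. When all examples share one loss, privatized gradients can be simulated from exact ones. Our lower bounds therefore apply to the private versions too.

### 3.2 Two Algorithms for Convex Losses

The first algorithm moves a center $x$ so regularly that a decoder can predict it for many steps. It combines Gaussian smoothing with gradients taken at averaged iterates (Nesterov and Shikhman, 2015; Cutkosky, 2019). Its use of nearby Gaussian queries is related to Carmon et al. (2023).

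**Algorithm 1: Predictable queries.** Inputs: $T$, $D$, and a bound $\tilde G^2$ on the second moment of the stochastic subgradients.

1. Set $r=D/\sqrt T$, $\eta=D/(\tilde G\sqrt T)$, $\varrho=DT^{-1/4}$, $A=\sqrt T$ and $x=w=0$.
2. Start an epoch by recording $(A^0,x^0,w^0)=(A,x,w)$.
3. Repeat the following step until $\|w-w^0\|>\varrho$, or $A-A^0\ge A^0/\sqrt T$, or $T$ steps have been made in total:
   - set $x\leftarrow(Ax+w)/(A+1)$ and $A\leftarrow A+1$;
   - draw $\theta\sim\mathcal N(x,r^2I/d)$ and obtain a stochastic subgradient $\tilde g$ at $\theta$;
   - replace $w$ by the projection of $w-\eta\tilde g$ onto the ball of radius $D$.
4. Replace $(A,Ax,w)$ by its average with $(A^0,A^0x^0,w^0)$.
5. If $T$ steps have been made, output $x$. Otherwise go to line 2.

The second algorithm keeps a dense buffer $z$ of privatized gradients. It moves one coordinate at a time toward a target $w=-\mathrm{clip}(z)$, where clipping is coordinatewise to $[-1,1]$. We write $g(\theta)$ for the average of the examples' subgradients.

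**Algorithm 2: Private single-coordinate updates.** Input: $\alpha$.

1. Set $J=\lceil\log_2(1/\alpha)\rceil$, $\gamma=\alpha/J$, $K=1+4/\gamma$, $\tau=\gamma/(8d)$, $N=\lceil2/\tau\rceil$ and $\theta=0$.
2. Run $J$ stages. At the start of each, draw $\xi$ and $z$ independently and uniformly from $[-1,1]^d$, and set $\theta\leftarrow(1-\alpha)\theta+\alpha\xi$. Then repeat the following a uniformly random number of times in $\{1,\dots,N\}$:
   - **Move.** Draw a uniform coordinate $j$ and a uniform $U\in[0,1]$. With probability $\frac12-\frac18(w_j-\theta_j)g_j(\theta)$, set $\theta_j\leftarrow w_j+U^{1/K}(\theta_j-w_j)$.
   - **Buffer update.** With probability $\tau/\alpha^2$, set $z\leftarrow z+\alpha(g(\theta)+\zeta)$, where $\zeta\sim\mathcal N(0,I)$.
3. Output $\theta$. If more than $6J/\alpha^2$ buffer updates are called for, stop instead and output $0$.

## 4 Lower Bounds and Convergence Guarantees

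Below, $c$ and $C$ denote positive absolute constants. The proofs are in Appendix A.

**Theorem 1 (smooth non-convex losses).** *Let $L\Delta/\epsilon^2\ge C$ and $d\ge C\frac{L\Delta}{\epsilon^2}\log\frac{L\Delta}{\epsilon^2}$. Consider any $k$-frugal optimizer with*
$$T\le c\,\frac dk\,\frac{L\Delta}{\epsilon^2}.$$
*There is an $L$-smooth function $f$ with $f(0)-\inf f\le\Delta$ and $\|\nabla f\|\le C\sqrt{L\Delta}$ such that, with probability at least $0.9$, the gradient norm is at least $\epsilon$ at every iterate and at the output.*

Gradient descent matches this bound if each update is written in $\lceil d/k\rceil$ sparse installments.

**Theorem 2 (convex losses).** *Let $d\ge C$ and $1\le T\le d/4$, and consider any $k$-frugal optimizer with $T$ steps. Each of the following holds with probability at least $0.9$ for some $f$ that has a minimizer of norm at most $D$.*

*(a) The function $f$ is a convex $L$-smooth quadratic and*
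$$f(\hat\theta)-\min f\ge\frac{cLD^2}{(1+kT/d)^2}.$$

*(b) The function $f$ is convex and $G$-Lipschitz and*
$$f(\hat\theta)-\min f\ge\frac{cGD}{1+kT/d}.$$

The instances are the squared and unsquared residuals of a Gaussian linear system. Nesterov's method, written in installments, matches (a). A restriction $T=O(d)$ is necessary for quadratics, because $d$ single-coordinate changes reveal the Hessian.

**Theorem 3 (compressed updates).** *Let $f$ be convex and $G$-Lipschitz on $\mathbb R^d$, with unbiased stochastic subgradients of second moment at most $\tilde G^2$, where $\tilde G\ge G$. For $T\ge4$, Algorithm 1 satisfies*
$$\mathbb Ef(\hat\theta)-\min_{\|u\|\le D}f(u)\le\frac{5\tilde GD}{\sqrt T}.$$
*With a shared seed, its $T$ query points can be decoded online from messages of expected total length $O(d\sqrt T\log^2T+T)$ bits.*

Take exact subgradients, send the messages $k$ bits at a time, and apply Markov's inequality. This gives a bit-limited optimizer with error $\alpha GD$, with probability $0.9$, after
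$$O\Big(\frac1{\alpha^2}+\frac dk\cdot\frac{\log^2(2/\alpha)}{\alpha}\Big)$$
steps. When $d$ is large enough in terms of $d/k$ and $1/\alpha$, this is optimal up to the logarithms. The second term is forced by Theorem 2(b), and the first by the classical bound for randomized first-order methods (Woodworth and Srebro, 2017).

For privacy, suppose that each example's loss is $G$-Lipschitz. Add noise of variance $2G^2T/(n^2\rho)$ to each coordinate of the full-batch subgradient, which makes the run $\rho$-zCDP. Let $\alpha=\sqrt d/(n\sqrt\rho)\le1/2$ and $T=\lceil\alpha^{-2}\rceil$, so that we may take $\tilde G^2=5G^2$. We obtain the risk $O(\alpha GD)$ and the step count of DP-SGD, with $\tilde O(\alpha d+1)$ bits per step on average.

**Theorem 4 (sparse updates).** *Let $f$ be the average of $n$ convex losses on $[-1,1]^d$ with subgradients in $[-1,1]^d$, so that $GD=d$. For $1/d\le\alpha\le1/2$, Algorithm 2 satisfies*
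$$\mathbb Ef(\hat\theta)-\min f\le C\alpha d$$
*and is $\rho$-zCDP with $\rho=Cd\log(1/\alpha)/(\alpha n)^2$. It uses $O(d\alpha^{-1}\log^2(1/\alpha))$ coordinate writes and partial derivatives, and $O(\alpha^{-2}\log(1/\alpha))$ full subgradients.*

## 5 Conclusion

In the smooth regimes of Theorems 1 and 2, no rule for choosing coordinates saves more than a constant factor of the writes. These bounds do not exclude gains on structured losses, and they do not concern optimizer memory. For non-smooth convex losses a polynomial saving is possible, and it is compatible with privacy.

Two gaps remain. Theorem 3 is tight, but it uses a general encoder whose running time we do not bound. Theorem 4 uses actual sparse writes, but it needs a fresh partial derivative for each move, and we have no matching lower bound in its regime of more than $d$ steps.

# Appendix

## A Theoretical Results

Notation introduced inside a proof is local to its subsection.

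### A.1 A Consequence of Frugality

We first show that about $d/k$ consecutive iterates can explore only a small part of the sphere.

**Lemma 1.** *Let $\Gamma$ be a polynomial map of degree at most two from $\mathbb R^K$ to a Euclidean space. The directions $\Gamma(a)/\|\Gamma(a)\|$, for $\Gamma(a)\ne0$, have a $1/20$-net of at most $e^{CK}$ unit vectors.*

*Proof.* This is Dudley's packing argument. By Warren (1968), any $m\ge K$ polynomials of degree at most two in $K$ variables realize at most $(8em/K)^K$ patterns of nonzero signs. Fix an integer $A$ with $(16eA)^2<e^{A/63}$.

Suppose that $P=\lfloor(8eA)^K\rfloor+1$ of the directions are pairwise at distance at least $1/20$. A Gaussian hyperplane through the origin separates any given pair with probability at least $1/63$. Since $P^2e^{-AK/63}<1$, some $m=AK$ hyperplanes separate all pairs. This contradicts Warren's bound. A maximal separated set is therefore the required net. ∎

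**Lemma 2.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds for $d\ge C$ and $\ell=\lceil c_1d/k\rceil$. Fix a $k$-frugal optimizer, its seed, its messages $s_1,\dots,s_{t-1}$, and a linear map $\Pi$. There is a set $\mathcal S$ of at most $e^{d/1000}$ unit vectors such that, whatever the later messages are, every unit vector in $\Pi\,\mathrm{span}(\theta_t,\dots,\theta_{t+\ell-1})$ is within $1/20$ of $\mathcal S$.*

*Proof.* These iterates involve $\ell-1$ new messages, and $(\ell-1)k\le c_1d$. Let $E$ be the span of the $\ell$ iterates obtained when all new messages are zero.

- In the sparse family, the true span lies in $E+\mathbb R^S$ for some set $S$ of $\lfloor c_1d\rfloor$ coordinates.
- In the low-rank family, it lies in $E+\{AB^\top\}$, where $A$ and $B$ range over matrices with $(\ell-1)r$ columns.
- In the bit-limited family, it is one of at most $2^{c_1d}$ subspaces of dimension at most $\ell$.

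In each case the span lies in a union of at most $(e/c_1)^{c_1d}$ images of maps of degree at most two, each with at most $2c_1d+1$ variables. Compose these maps with $\Pi$, apply Lemma 1, and take $c_1$ small enough. ∎

### A.2 Proof of Theorem 1

We adapt the rotated chain and soft projection of Carmon et al. (2020). In our chain, each link stays invisible until half of the parameters have been moved close to a fresh random vector.

Write $\theta=(x,z)$, with blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be independent, uniformly random orthonormal families in the two blocks. Fix the following smooth functions, with first and second derivatives bounded by absolute constants.

- $\Psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$, and $0\le\Psi'\le1$.
- $\Phi:\mathbb R\to[0,20]$ is nondecreasing, and $\Phi'\ge3$ on $[-2,2]$.
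- $B(z)\in[0,1]$ is radial, equals $1$ for $\|z\|\le1/4$, and equals $0$ for $\|z\|\ge1/2$. Let $\beta$ be its Lipschitz constant and put $A=5(20\beta+1)$.
- $P:\mathbb R\to\mathbb R$ is nondecreasing, bounded above and zero on $[-1,1]$, and $P'\ge2A+5$ on $(-\infty,-2]\cup[2,4]$.

For $y\in\mathbb R^N$, put $\Psi_j=\Psi(y_j)$, $\Psi_0=1$, $\Psi_{N+1}=0$ and $V(y)=\sum_{j=1}^N(\Psi_{j-1}-\Psi_j)v_j$. Define
$$F(y,z)=-\sum_{j=1}^NP(y_j)-\sum_{j=1}^N\big[B(z-v_j)+\Psi_{j+1}\big]\Phi(y_j)+A\sqrt{1+\|z-V(y)\|^2}.$$
Each partial derivative in $y$ is bounded, so $\|\nabla_yF\|\le C_1\sqrt N$. Put $R=C_1\sqrt N+1$.

Let $\pi$ be a radial $1$-Lipschitz map that is the identity on the ball of radius $R$, with $\|\pi\|\le2R$ and $\|D^2\pi\|\le C/R$. Let $H(x)=\|x\|^2/2$ for $\|x\|\le R$, and $H(x)=R\|x\|-R^2/2$ otherwise. The instance is
$$f(x,z)=F(y,z)+H(x),\qquad y_j=\langle u_j,\pi(x)\rangle.$$

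**Lemma 3.** *The function $f$ is $L_0$-smooth for an absolute constant $L_0$. Moreover, $\|\nabla f\|\le C\sqrt N$ and $f(0)-\inf f\le CN$.*

*Proof.* The terms $P(y_j)$ and $\Psi_{j+1}\Phi(y_j)$ give a tridiagonal Hessian with bounded entries. The bumps $B(z-v_j)$ have disjoint supports. The first two derivatives of $V$ have bounded operator norm because the $v_j$ are orthonormal. Hence $\|\nabla^2F\|\le C$ and $\|\nabla_zF\|\le C$.

Composition with $\pi$ adds at most $C_1\sqrt N\cdot C/R\le C$ to the smoothness constant, and $H$ is $1$-smooth and $R$-Lipschitz. Finally, $f(0)=A\sqrt2$ and $f\ge-N(\sup P+40)$. ∎

**Lemma 4.** *If $\|\nabla f(x,z)\|<1$, then $y_N>4$.*

*Proof.* If $\|x\|\ge R$, then $\|\nabla_xf\|\ge R-C_1\sqrt N=1$. So $\|x\|<R$, and
$$-1<\langle u_j,\nabla_xf\rangle\le y_j-P'(y_j)-\big[B(z-v_j)+\Psi_{j+1}\big]\Phi'(y_j)+2A\Psi'(y_j).\tag{1}$$
The right side is at most $-1$ when $y_j\le-2$ or $y_j\in[2,4]$. Thus each index is either *off*, meaning $|y_j|<2$, or *on*, meaning $y_j>4$.

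For an off index, (1) forces $B(z-v_j)+\Psi_{j+1}<1$. An off index is therefore never followed by an on index. Suppose that some index is off, and let $j$ be the first one. Then $V(y)=v_j$. Also $B(z-v_j)<1$, so $\|z-v_j\|>1/4$. It follows that $\|\nabla_zf\|\ge A/\sqrt{17}-20\beta\ge1$, a contradiction. ∎

*Proof of Theorem 1.* Suppose that $T\le N\ell$ and $d\ge CN\log(N+1)$.

**A simulated oracle.** Obtain $f_j$ from $f$ by replacing $y_i$ with $0$ and deleting $B(z-v_i)$, for all $i\ge j$. This function depends only on $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$. It agrees with $f$ near any point where $|y_i|<1$ and $\|z-v_i\|>1/2$ for all $i\ge j$.

Keep a counter $j$, initially $1$. On a query $(x,z)$, increase $j$ by one if $j\le N$ and $\|z-v_j\|\le1/2$. Then answer using $f_j$. Call a query, or the output, *bad* if, for the counter value $j$ just before it, either $|y_i|\ge1$ for some $i\ge j$, or $\|z-v_i\|\le1/2$ for some $i>j$. If no query is bad, the simulated run equals the true run.

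**Bad points are unlikely.** The event that the counter equals $j$ before a given query, and the query on that event, depend only on the seed, $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$. Given these, each remaining vector $v$ of either family is uniform on the unit sphere of a subspace of dimension at least $d/3$. Hence, for every fixed unit vector $a$,
$$\Pr(\langle a,v\rangle\ge s)\le e^{-ds^2/6}.\tag{2}$$
We have $\|\pi(x)\|\le2R$, and $\|z-v\|\le1/2$ implies $\langle z/\|z\|,v\rangle\ge\sqrt3/2$. So a bad point occurs with probability at most $3(T+1)Ne^{-cd/N}$. This is at most $0.05$, because $T\le Nd$ and $d\ge CN\log(N+1)$.

**The counter is slow.** Let $t_1=1$, and let $t_j$ be the step at which the counter becomes $j$. The value of $t_j$ and the messages before that step do not use $v_j$. Apply Lemma 2 at step $t_j$, with $\Pi$ the projection onto the $z$ block.

If one of $\theta_{t_j},\dots,\theta_{t_j+\ell-1}$ has $\|z-v_j\|\le1/2$, then some $a\in\mathcal S$ has $\langle a,v_j\rangle\ge0.8$. By (2), this has probability at most $e^{-d/10}$. With probability at least $0.95$, we therefore have $t_{j+1}\ge t_j+\ell$ for all $j$, and the counter never exceeds $N$.

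On both events, $|y_N|<1$ at every iterate and at the output. Lemma 4 gives $\|\nabla f\|\ge1$ at all these points. By averaging, this has probability at least $0.9$ for some fixed choice of the two families.

To finish, use the function $(L\lambda^2/L_0)f(\theta/\lambda)$ with $\lambda=L_0\epsilon/L$ and $N=\lfloor cL\Delta/\epsilon^2\rfloor$, and apply Lemma 3. ∎

### A.3 Proof of Theorem 2

Split the steps into consecutive phases of length at most $\ell$. Treat the output as step $T+1$, in a phase of its own. The conclusion of Lemma 2 holds for this last phase too, since its span is a line determined by the past. The number of phases is
$$M=\lceil T/\ell\rceil+1\le C(1+kT/d),\qquad 2\le M\le d/2.$$

Let $q=\lceil d/(4M)\rceil+1$ and $m=d-q$. Let $X\in\mathbb R^{m\times d}$ have independent standard Gaussian entries, and let $y$ be the first basis vector of $\mathbb R^m$. The two instances are $\frac12\|X\theta-y\|^2$ and $\|X\theta-y\|$.

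**Revealing the matrix.** We use Gaussian conditioning, as in Braverman et al. (2020). Put $Q_t=\mathrm{span}(\theta_1,\dots,\theta_t)$, $\nu_t=\dim Q_t$ and $W_t=\mathrm{span}(y)+XQ_t$. Let $\mathcal F_t$ contain the seed, the action of $X$ on $Q_t$, and the action of $X^\top$ on $W_t$. It determines the first $t$ answers for either instance.

We claim that, given $\mathcal F_t$, the block of $X$ from $Q_t^\perp$ to $W_t^\perp$ is standard Gaussian. This holds for $t=0$, and nothing changes at a step with $\theta_t\in Q_{t-1}$. At any other step, let $x_t$ be the normalized projection of $\theta_t$ onto $Q_{t-1}^\perp$.

First reveal the projection of $Xx_t$ onto $W_{t-1}^\perp$. It equals $\chi_tu_t$, where $u_t$ is a unit vector and $\chi_t^2$ is chi-squared with $m-\nu_t$ degrees of freedom. Then reveal
$$X^\top u_t=\chi_tx_t+w_t.$$
Here $w_t$ is standard Gaussian in $Q_t^\perp$ and independent of $(\chi_t,u_t)$, given $\mathcal F_{t-1}$. We have exposed one column and one row of a Gaussian matrix, so the claim holds at step $t$.

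**A dual certificate.** Define $p_0=y$, $b_t=X^\top p_t$, and
$$\beta_t=\langle b_{t-1},x_t\rangle,\qquad a_t=\beta_t/\chi_t,\qquad p_t=p_{t-1}-a_tu_t.$$
At a step with no new direction, set $a_t=\beta_t=0$ and $p_t=p_{t-1}$.

**Lemma 5.** *For $t\le T+1$, we have $b_t\perp Q_t$ and*
$$b_t=b_{t-1}-\beta_tx_t-a_tw_t,\tag{3}$$
$$\|X\theta-y\|^2\ge\Big(1+\sum_{s\le t}a_s^2\Big)^{-1}\quad\text{for all }\theta\in Q_t,\tag{4}$$
$$\mathbb E\beta_t^2\ge\tfrac d4\,\mathbb Ea_t^2,\qquad\mathbb E\|b_t\|^2=\mathbb E\|b_{t-1}\|^2+(q+2)\,\mathbb Ea_t^2<\infty.\tag{5}$$

*Proof.* We have $u_t\perp W_{t-1}$ and $\langle p_t,Xx_t\rangle=\beta_t-a_t\chi_t=0$. By induction, $\langle p_t,y\rangle=1$, $p_t\perp XQ_t$ and $\|p_t\|^2=1+\sum_{s\le t}a_s^2$. In particular $b_t\perp Q_t$. Applying Cauchy–Schwarz to $1=\langle p_t,y-X\theta\rangle$ gives (4). Applying $X^\top$ to the recursion for $p_t$ gives (3).

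The inverse moment of a chi-squared variable gives
$$\beta_t^2=(m-\nu_t-2)\,\mathbb E[a_t^2\mid\mathcal F_{t-1}],$$
and $m-\nu_t-2\ge d-q-T-3\ge d/4$. By (3),
$$\mathbb E[\|b_t\|^2\mid\mathcal F_{t-1}]=\|b_{t-1}\|^2-\beta_t^2+(d-\nu_t)\,\mathbb E[a_t^2\mid\mathcal F_{t-1}].$$
These two identities prove (5). Finiteness follows by induction from $|\beta_t|\le\|b_{t-1}\|$. ∎

By (3), each query removes a component of $b_{t-1}$ and replaces it with fresh Gaussian noise of about the same length. By (4), progress is limited by the total squared length removed. The next lemma bounds that total within one phase.

**Lemma 6.** *For each phase $I=\{i+1,\dots,j\}$,*
$$\mathbb E\sum_{t\in I}a_t^2\le\frac8d\,\mathbb E\|b_i\|^2.$$

*Proof.* Put $Z=\sum_{t\in I}a_tw_t$ and $S^2=\mathbb E\sum_{t\in I}a_t^2$. Let $P$ be the projection onto the span of the new directions $x_t$, $t\in I$. Sum (3) over $I$ and use $Pb_j=0$. This gives
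$$\Big(\sum_{t\in I}\beta_t^2\Big)^{1/2}\le\|b_i\|+\|PZ\|.\tag{6}$$

Apply Lemma 2 at step $i+1$, with $\Pi$ the projection onto $Q_i^\perp$. The resulting net $\mathcal S$ is determined by $\mathcal F_i$, and
$$\|PZ\|\le\max_{v\in\mathcal S}|\langle v,Z\rangle|+\|Z\|/20.$$
The summands of $Z$ are martingale differences, so $\mathbb E\|Z\|^2\le dS^2$.

To bound the maximum, let $r=d/500\ge2$. For a standard normal $\xi$, Gaussian hypercontractivity gives $\|h+a\xi\|_{L^r}^2\le h^2+(r-1)a^2$. Now let $h\in\mathbb R^{\mathcal S}$, and let $\zeta$ have centered Gaussian coordinates of variance at most $a^2$. By the inequalities of Jensen and Minkowski,
$$\mathbb E\|h+\zeta\|_r^2\le\Big(\sum_{v\in\mathcal S}\big(h_v^2+(r-1)a^2\big)^{r/2}\Big)^{2/r}\le\|h\|_r^2+(r-1)|\mathcal S|^{2/r}a^2.$$
Apply this to the partial sums of $(\langle v,Z\rangle)_{v\in\mathcal S}$, conditionally on $\mathcal F_{t-1}$ and $\chi_t$ at each step. Since $|\mathcal S|^{2/r}\le e$, we obtain
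$$\mathbb E\max_{v\in\mathcal S}\langle v,Z\rangle^2\le\frac{ed}{500}S^2.$$

Thus $(\mathbb E\|PZ\|^2)^{1/2}\le\sqrt d\,S/8$. Taking $L^2$ norms in (6) and using (5) gives
$$\tfrac12\sqrt d\,S\le(\mathbb E\|b_i\|^2)^{1/2}+\tfrac18\sqrt d\,S,$$
which implies the claim. ∎

*Proof of Theorem 2.* We have $\mathbb E\|b_0\|^2=d$ and $(q+2)/d\le3/M$. By (5) and Lemma 6, each phase multiplies $\mathbb E\|b_t\|^2$ by at most $1+24/M$. Hence $\mathbb E\|b_t\|^2\le e^{24}d$ throughout, and
$$\mathbb E\sum_{t\le T+1}a_t^2\le8e^{24}M.$$
By Markov's inequality and (4), with probability at least $0.99$,
$$\|X\hat\theta-y\|^2\ge c/M.\tag{7}$$

Let $\theta^*$ be the minimum-norm solution of $X\theta=y$. Then $\|\theta^*\|^{-2}$ is the squared distance from the first row of $X$ to the span of the other rows. It is chi-squared with $q+1$ degrees of freedom, so $\mathbb E\|\theta^*\|^2=1/(q-1)\le4M/d$. With probability at least $0.98$, we therefore have both $\|\theta^*\|\le20\sqrt{M/d}$ and $\|X\|\le3\sqrt d$.

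Fix a matrix with these two bounds for which (7) has probability at least $0.9$. We may take $L=9d$, $G=3\sqrt d$ and $D=20\sqrt{M/d}$. Then (7) gives errors of at least $cLD^2/M^2$ and $cGD/M$ for the two instances. Rescaling the argument and the value of $f$ gives all other $L$, $G$ and $D$. ∎

### A.4 Proof of Theorem 3

Let $f_r(x)=\mathbb Ef(x+\xi)$ with $\xi\sim\mathcal N(0,r^2I/d)$. This function is convex and $G$-Lipschitz, and $f\le f_r\le f+Gr$. The points $x$ and $w$ stay in the ball of radius $D$. Let $u$ minimize $f_r$ on that ball, and define
$$\mathcal E=A\big(f_r(x)-f_r(u)\big)+\frac{\|w-u\|^2}{2\eta}\ge0.$$

**Bounding the error.** The new center $x'$ of a step satisfies $A(x'-x)=w-x'$. By convexity,
$$(A+1)f_r(x')-Af_r(x)-f_r(u)\le\langle\nabla f_r(x'),w-u\rangle.$$
The conditional mean of $\tilde g$ is $\nabla f_r(x')$, and projection does not increase the distance to $u$. Each step therefore increases $\mathcal E$ by at most $\eta\tilde G^2/2$ in expectation.

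The first term of $\mathcal E$ is a perspective function, hence convex in $(A,Ax)$. Suppose that an epoch takes the potential from $\mathcal E^0$ to $\mathcal E^1$, and $w$ from $w^0$ to $w^1$. After the averaging in line 4, the potential is at most
$$\mathcal E^0+\tfrac12(\mathcal E^1-\mathcal E^0)-\frac{\|w^1-w^0\|^2}{8\eta}.$$
Let $N_1$ count the epochs with $\|w^1-w^0\|>\varrho$. Summing over epochs gives
$$\mathbb E\mathcal E_{\rm final}+\frac{\varrho^2}{8\eta}\mathbb EN_1\le GD\sqrt T+\frac{D^2}{2\eta}+\frac{T\eta\tilde G^2}4\le2\tilde GD\sqrt T.\tag{8}$$
The final weight is $A=\sqrt T+T/2$, so $\mathbb Ef_r(\hat\theta)-f_r(u)\le4\tilde GD/\sqrt T$. Adding $Gr$ proves the error bound.

**Counting epochs.** Inequality (8) also gives $\mathbb EN_1\le16\sqrt T$. Every other epoch, except possibly the last, multiplies $A$ by at least $1+1/(2\sqrt T)$. The expected number of epochs is thus $O(\sqrt T\log T)$.

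**Counting bits.** At the start of each epoch, send $x^0$ and $w^0$ to accuracy $\varrho/\sqrt T$. A net of the ball does this with $O(d\log T)$ bits. One more bit per step marks the ends of epochs, so the decoder knows $A^0$.

At the $i$-th step of an epoch, we have $i-1<A^0/\sqrt T$. All values of $w$ used so far in that epoch are within $\varrho$ of $w^0$, and the first equals $w^0$. Hence
$$\Big\|x-\frac{A^0x^0+iw^0}{A^0+i}\Big\|\le\frac{(i-1)\varrho}{A^0}\le\frac{\varrho}{\sqrt T}.$$
The decoder therefore knows a point $\hat x$ within $2\varrho/\sqrt T$ of $x$, and
$$\mathrm{KL}\big(\mathcal N(x,r^2I/d)\,\|\,\mathcal N(\hat x,r^2I/d)\big)\le2d/\sqrt T.$$

We now use the Poisson representation of Li and El Gamal (2018). Suppose that two parties share randomness and know a law $Q$, and that the encoder knows a law $P$. The encoder can select a positive integer whose expected logarithm is at most $\mathrm{KL}(P\|Q)+O(1)$, and from which the decoder obtains an exact sample of $P$.

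With an Elias code and fresh shared randomness, each query costs $O(d/\sqrt T+1)$ bits in expectation. Adding the cost of the epochs gives $O(d\sqrt T\log^2T+T)$. ∎

### A.5 Proof of Theorem 4

Coordinate moves can increase a non-smooth loss even when the corresponding dense move decreases it. We therefore track the free energy
$$\mathcal G=\mathbb Ef(\theta)-\gamma\,\mathcal H(\theta,z),$$
where $\mathcal H$ is the joint differential entropy. Within a stage, all laws are conditional on the point returned by the previous stage. They have densities, so $g=\nabla f$ almost surely.

The next lemma says that a move changes $\mathcal G$ no more than a dense step $\tau(w-\theta)$ would change $f$ to first order, up to an additive $\tau\gamma d$. Balancing a flow through gradient-dependent rates is an idea from zig-zag sampling (Bierkens et al., 2019).

**Lemma 7.** *If a move takes $\theta$ to $\theta'$, then it increases $\mathcal G$ by at most*
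$$\tau\big(\mathbb E\langle g(\theta'),w-\theta'\rangle+\gamma d\big).$$

*Proof.* Condition on $z$, which fixes $w$. Let $\pi\propto e^{-f/\gamma}$ be a probability density on the cube, and put $h_j=(w_j-\theta_j)g_j(\theta)/\gamma$. The move changes coordinate $j$ with probability $\tau(K-1-h_j)$. Let $\pi'$ be the density obtained by applying one move to $\pi$.

Fix $j$, the other coordinates, and one side of $w_j$. Parametrize this segment by $s=|\theta_j-w_j|\in(0,S]$, where $S$ corresponds to the boundary of the cube. Along it, $s\,\partial_s\log\pi=h_j$ almost everywhere, and so
$$(K-1-h_j)\,\pi(s)s^{-K}=-\partial_s\big(\pi(s)s^{1-K}\big).$$
A jump from $s$ lands at $t<s$ with density $Kt^{K-1}s^{-K}$. The density arriving at $t$ along coordinate $j$ is therefore
$$\tau Kt^{K-1}\big(\pi(t)t^{1-K}-\pi(S)S^{1-K}\big)\le\tau K\pi(t).$$
Subtract the departing density and sum over $j$. This gives
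$$\frac{\pi'(\theta)}{\pi(\theta)}\le1+\tau\sum_j(1+h_j)=1+\tau\Big(d+\frac{\langle g(\theta),w-\theta\rangle}\gamma\Big).$$

Let $\mu$ and $\mu'$ be the conditional laws of $\theta$ and $\theta'$. By data processing,
$$\mathrm{KL}(\mu'\|\pi)=\mathrm{KL}(\mu'\|\pi')+\mathbb E_{\mu'}\log\frac{\pi'}\pi\le\mathrm{KL}(\mu\|\pi)+\tau\,\mathbb E_{\mu'}\Big[d+\frac{\langle g,w-\theta\rangle}\gamma\Big].$$
Up to an additive constant, $\gamma\,\mathrm{KL}(\mu\|\pi)$ equals $\mathbb E_\mu f-\gamma\mathcal H(\mu)$. Multiply by $\gamma$ and average over $z$, whose law the move does not change. ∎

*Proof of Theorem 4.* Let $u$ minimize $f$ on the cube. Put $\phi(s)=\max_{|a|\le1}(as-a^2/2)$ and
$$\Phi(z)=\alpha\sum_j\big(\phi(z_j)+u_jz_j+\tfrac12\big).$$
This function is nonnegative and $\alpha$-smooth, and $\nabla\Phi=\alpha(u-w)$.

**One iteration.** The probability $\tau/\alpha^2$ is at most $1$ because $\alpha\ge1/d$. Since $\mathbb E\|g+\zeta\|^2\le2d$, the buffer update increases $\mathbb E\Phi$ by at most
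$$\tau\big(\mathbb E\langle g(\theta'),u-w\rangle+\alpha d\big).$$
Given its coin and $\zeta$, which are independent of the state, this update is a volume-preserving bijection of $(\theta',z)$. It cannot decrease the entropy, so it cannot increase $\mathcal G$.

Let $\Delta_t=\mathbb Ef(\theta)-f(u)$ after $t$ iterations of a stage that is run for all $N$ iterations. Lemma 7, convexity and $\gamma\le\alpha$ show that iteration $t$ increases $\mathcal G+\mathbb E\Phi$ by at most $\tau(2\alpha d-\Delta_t)$. Summing gives
$$\tau\sum_{t=1}^N\Delta_t\le\Delta_0+\mathbb E\Phi_0+\gamma(\mathcal H_N-\mathcal H_0)+2\alpha d\,\tau N.\tag{9}$$

**One stage.** We have $2\le\tau N\le3$, $\Phi_0\le2\alpha d$ and $\mathcal H_0=d\log(4\alpha)$. At the end,
$$\mathbb E|z_j|\le1+N\cdot\frac{\tau}{\alpha^2}\cdot2\alpha\le\frac7\alpha.$$
The maximum-entropy bounds for a cube and for a given absolute moment yield $\mathcal H_N\le d\log2+d\log(14e/\alpha)$. Hence $\gamma(\mathcal H_N-\mathcal H_0)\le C\alpha d$.

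The perturbation at the start of the stage increases $f$ by at most $2\alpha d$. By (9), the point at a uniformly random iteration has expected excess loss at most half that of the previous stage, plus $C\alpha d$. The initial excess loss is at most $d$, so after $J$ stages it is at most $C\alpha d$.

Given the stage lengths, the number of buffer updates is binomial with mean at most $3J/\alpha^2$. By Chebyshev's inequality, the cap in line 3 is exceeded with probability at most $\alpha^2$. This adds at most $\alpha^2d$ to the error.

**Cost.** There are at most $J(N+d)=O(dJ^2/\alpha)$ writes, $JN$ partial derivatives and $6J/\alpha^2$ full subgradients.

**Privacy.** The data enter only through the coins of the moves and through the buffer updates. The probability of each such coin lies in $[1/4,3/4]$, and it changes by at most $1/(2n)$ when one example is replaced. Each coin is thus $(2/n)$-DP, and hence $(2/n^2)$-zCDP.

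The vector $g$ has sensitivity $2\sqrt d/n$, so each buffer update is $(2d/n^2)$-zCDP. The schedule of these operations does not depend on the data. By composition,
$$\rho\le\frac{2JN}{n^2}+\frac{12Jd}{\alpha^2n^2}\le\frac{Cd\log(1/\alpha)}{\alpha^2n^2}.\qquad∎$$
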